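# Zero-Error Integrity Checks in Distributed Storage Systems with Optimal Repair

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine the traffic needed to check MDS-coded storage when no probability of failure is allowed. Each of $n$ nodes stores $B$ bits of an $(n,k)$ MDS code. At most $t\le n-k$ nodes hold corrupted data, and all nodes follow the protocol. For fixed $n,k,t$ and the best choice of code, detecting the corruption costs asymptotically
$$\frac{n(n-1)}{2n-k-\min\{t,k\}}\,B$$
bits. For linear protocols the optimum is obtained by replacing $\min\{t,k\}$ with $t$, so nonlinear protocols help exactly when $t>k$. If $t\le (n-k)/2$, the corrupted nodes can be located at the same asymptotic cost. The optimum is attained by explicit linear codes, over large prime fields when $t>k$, that also have minimum repair bandwidth for every number of helpers.

## I. INTRODUCTION

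Dikaliotis, Dimakis and Ho [1] showed that a verifier can find the corrupted nodes of an MDS-coded storage system from a logarithmic number of bits. Every node projects its rows on a common random vector, and the verifier decodes the projections. The guarantee requires the vector to be drawn after the errors are in place. An adversary who can predict it chooses errors orthogonal to it and is never caught. The only error-free method considered in [1] downloads all $nB$ stored bits.

We ask what an error-free check really costs when the nodes may also talk to each other, as they do during repair. How does the cost depend on the number $t$ of corrupted nodes? Does a code that is cheap to check have to be expensive to repair?

*Our contribution:* We answer both questions for all $n$, $k$ and $t$. Call a deterministic protocol a *$t$-test* if it accepts every codeword and rejects every word obtained from a codeword by corrupting between $1$ and $t$ nodes. Every word is within distance $n-k$ of a codeword. Thus an $(n-k)$-test rejects all non-codewords, and we assume $1\le t\le n-k$ throughout. Put
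$$\lambda(\tau)=\frac{n(n-1)}{2n-k-\tau},\qquad \sigma=\operatorname{lcm}(1,\dots,n-k).$$
A code has *optimal repair* if, for every $k\le d\le n-1$, any node can be rebuilt exactly from any $d$ others, each sending $B/(d-k+1)$ bits. This is the minimum possible [2]. As in [1], the $N$-extension of a code consists of $N$ independent uses of it. Constants in asymptotic notation depend on $n$ and $k$.

*Theorem 1:* Over every field $\mathbb F_q$ with $q>n\sigma$ there is an explicit linear $(n,k)$ MDS code with optimal repair that has a one-round linear $t$-test with traffic exactly $\lambda(t)B$.

This cost grows with $t$ and reaches $(n-1)B$ at $t=n-k$. A few nonlinear bits stop the growth at $t=k$.

*Theorem 2:* Let $k<n/2$. For every sufficiently large prime $q$ there is an explicit linear $(n,k)$ MDS code over $\mathbb F_q$ with optimal repair whose $N$-extension has an $(n-k)$-test with traffic $\lambda(k)B+O(N+\log q)$.

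Here $B=\Theta(N\log q)$, so the second term is $o(B)$ as $N,q\to\infty$. The task studied in [1] is to locate the errors, and this is no more expensive.

*Theorem 3:* Let $t\le (n-k)/2$. Use the $N$-extension of the code of Theorem 1 if $t\le k$, and of Theorem 2 if $t>k$. If at most $t$ nodes are corrupted, the verifier can identify them exactly with worst-case traffic $(\lambda(\min\{t,k\})+o(1))B$, as $N$ and the prime $q$ tend to infinity.

All three results are optimal.

*Theorem 4:* a) For every $(n,k)$ MDS code, linear or not, every $t$-test has average traffic at least $\lambda(\min\{t,k\})B$ on a uniformly random uncorrupted file.

b) For every linear $(n,k)$ MDS code, every linear $t$-test has traffic at least $\lambda(t)B$.

A protocol that locates $t$ errors is in particular a $t$-test, so part a) covers Theorem 3. For a $(12,3)$ code, the optimum is $6.6B$ for $t=1$ and about $7.33B$ for every $t\ge3$. A linear protocol needs $11B$ to reject all non-codewords.

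The optimal codes are designed for the purpose. For ordinary Reed–Solomon storage we obtain a bound that exceeds the optimum by $kB/2$.

*Corollary 1:* Let $k<n/2$ and fix $n$ distinct integers. The $N$-extended $(n,k)$ Reed–Solomon code over $\mathbb F_q$ with these evaluation points has an $(n-k)$-test with traffic $(\lambda(k)+k/2+o(1))B$, as $N$ and the prime $q$ tend to infinity.

For $k=1$ and $t=n-1$ our problem is multiparty equality. It was studied by Liang and Vaidya [3], and Alon, Efremenko and Sudakov [4] proved that it costs $(n/2+o(1))B$. The closest work to ours is that of Shangguan and Tamo [5], who posed membership testing for general codes on graphs. This is the endpoint $t=n-k$. For MDS codes on the complete graph they give the lower bound $kB$, and the lower bound $\lambda(k)B$ when $k\le n/2$. They also bound linear protocols, and we claim no novelty for Theorem 4b) at that endpoint. They ask whether an MDS code with $k\ge2$ can be tested with less than $(n-1)B$ bits. Our theorems show that such codes exist exactly when $k<n/2$. To our knowledge, the dependence on $t$, the cost of locating errors in MDS-coded storage with zero error, and the compatibility with optimal repair have not been determined before.

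We use several known ideas. Our basic code is a variant of the bivariate-polynomial cooperative regenerating code of Wang and Zhang [6], with $k-1$ fewer symbols per node so that it becomes MDS. Optimal repair comes from the device of Ye and Barg [7]. Forcing consistency through a quadratic form over the integers goes back to Behrend [8], and it underlies [4] and the polytope codes of [9], [10]. The cut-and-paste argument appears in [4], [5]. We combine it with conditional resampling in the manner of Zhang and Yeung [11]. The division into blocks in Theorem 3 follows dispute control [12].

## II. MODEL

A file of $\mathcal M=kB$ bits is stored on $n>k$ nodes. Node $i$ holds $y_i$, from an alphabet of size $2^B$, and in the absence of errors any $k$ nodes determine the file. A computationally unbounded adversary who knows everything alters the contents of at most $t$ nodes. As in [1], the errors are in the stored data, and every node runs the protocol faithfully on what it holds.

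There is also a verifier, which holds no data. Every two of these $n+1$ parties are joined by a point-to-point link. A protocol is a fixed sequence of slots, each with a sender and a receiver. The message in a slot is a function of the sender's content and of what the sender has received. Its length, possibly zero, is determined by the bits previously carried on that link. Hence the possible transcripts of a link form a prefix-free set, and silence conveys no free information. The *traffic* is the total number of bits on all links.

At the end each party accepts or rejects, and the protocol accepts if all parties do. Another $n$ bits bring this verdict to the verifier. A test for a linear code is *linear* if its message lengths are fixed and each transmitted symbol is a linear function of the sender's content and received symbols. The final decisions may be arbitrary.

We write $r=n-k$. Logarithms and entropies are in base two.

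## III. DETERMINISTIC TESTS

### A. Illustrating example

Take $(n,k)=(4,2)$ and $t=1$, and work over $\mathbb F_5$. Encode the file as a $4\times4$ matrix $m$. Call $z_j=\sum_i m_{ij}$ the *tag* of column $j$, and impose
$$\sum_i i\,m_{ij}=0\quad(1\le j\le4),\qquad \sum_j z_j=\sum_j j\,z_j=0 .$$
Ten symbols remain free. Node $i$ stores row $i$ and $z_i$, which is five symbols. Two nodes determine all four tags. Each column then has two unknown entries and two independent equations, so the code is MDS.

To run the test, node $i$ sends $m_{ij}$ to node $j$, and node $j$ checks the equation and the tag of column $j$. An error in a single row violates a column equation. An error confined to a tag is noticed by the node holding it. The traffic is $12$ symbols, or $\lambda(1)B=2.4B$, against $20$ symbols for a full download.

### B. General case

Fix $1\le\tau\le r$, distinct points $a_1,\dots,a_n\in\mathbb F_q$, and a monic polynomial $g$ of degree $r-\tau$ that vanishes at none of them. Define
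$$P=\Big\{x\in\mathbb F_q^n:\sum_i f(a_i)x_i=0\ \text{ whenever }\deg f<r\Big\},$$
$$D=\Big\{x\in\mathbb F_q^n:\sum_i g(a_i)f(a_i)x_i=0\ \text{ whenever }\deg f<\tau\Big\}.$$
These are MDS codes of dimensions $k$ and $n-\tau$, and $P\subseteq D$. The *tag* of $x$ is
$$\theta(x)=\Big(\sum_i a_i^\ell x_i\Big)_{0\le \ell<r-\tau}.$$
The polynomials $X^\ell$ $(\ell<r-\tau)$ and $gX^\ell$ $(\ell<\tau)$ form a basis of the polynomials of degree less than $r$. Therefore
$$x\in P\iff x\in D\ \text{ and }\ \theta(x)=0. \tag{1}$$

In the *basic code*, node $i$ stores $y_i=(\rho_i,z_i)\in\mathbb F_q^n\times\mathbb F_q^{r-\tau}$, which is $\alpha=2n-k-\tau$ symbols. Coordinates of $\rho_i$ and $z_i$ are numbered from zero. The parity checks are
$$\sum_i g(a_i)a_i^\ell\rho_{i,\mu}=0\qquad(\ell<\tau,\ \mu<n), \tag{2}$$
$$\sum_i a_i^\ell\rho_{i,\mu}=\sum_i a_i^\mu z_{i,\ell}\qquad(\ell<r-\tau,\ \mu<n), \tag{3}$$
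$$\sum_i a_i^\mu z_{i,\ell}=0\qquad(\ell<r-\tau,\ \mu<r). \tag{4}$$
There are $r\alpha$ of them. They have the form $\sum_i\Phi(a_i)y_i=0$, where the $r\alpha\times\alpha$ matrix $\Phi(a)$ depends only on $a$ and $g$.

*Lemma 1:* For any $r$ distinct field elements $e_1,\dots,e_r$, the matrix $[\Phi(e_1)\cdots\Phi(e_r)]$ is invertible. In particular the basic code is MDS.

*Proof:* Consider (2)–(4) with the sums taken over these $r$ points. Equation (4) is a Vandermonde system, so all $z_i$ vanish. Then (2) and (3) give $\sum_i f(e_i)\rho_{i,\mu}=0$ for every $f$ of degree less than $r$. Hence all $\rho_i$ vanish. ∎

Given any word $y$, node $i$ can compute the unique row $(m_{i1},\dots,m_{in})$ satisfying
$$\rho_{i,\mu}=\sum_j a_j^\mu m_{ij}\qquad(\mu<n).$$
Since the $n\times n$ Vandermonde matrix is invertible, (2) says that every column of $m$ lies in $D$. Likewise (3) says that column $j$ has tag $z_j$ for every $j$.

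In the *exchange*, node $i$ sends $m_{ij}$ to each $j\ne i$. Node $j$ accepts if column $j$ lies in $D$ and has tag $z_j$. The exchange thus verifies exactly (2) and (3), with $n(n-1)=\lambda(\tau)\alpha$ symbols.

To obtain optimal repair, give each node $i$ its own $\sigma$ points $a_{i,1},\dots,a_{i,\sigma}$. All $n\sigma$ points are distinct, and none is a root of $g$. The *full code* has one component for each $u\in\{1,\dots,\sigma\}^n$. This component is the basic code on the points $a_{1,u_1},\dots,a_{n,u_n}$, with the same $g$ throughout. Write $y_i(u)$ for the content of node $i$ in component $u$.

*Proof of Theorem 1:* Take $\tau=t$. Since $q>n\sigma$, we can choose the points and let $g$ be a power of $X-b$ for a further element $b$. The full code is MDS by Lemma 1. Run the exchange in every component, for a total of $\lambda(t)B$ bits. Codewords are accepted.

Suppose that $y$ is accepted and differs from a codeword in at most $t$ nodes. In each component the difference satisfies (2) and (3). Every column of its matrix is then a word of $D$ of weight at most $\tau$, and so is zero. By (3) its tags are zero too. Hence $y$ is that codeword.

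To repair node $i$ from $d$ helpers, partition $\{1,\dots,\sigma\}$ into groups of size $d-k+1$. Fix a group $G$ and the digits $u_j$ for $j\neq i$. Adding the parity checks over $u_i\in G$ gives
$$\sum_{u_i\in G}\Phi(a_{i,u_i})\,y_i(u)+\sum_{j\ne i}\Phi(a_{j,u_j})\sum_{u_i\in G}y_j(u)=0 .$$
Each helper $j$ sends its inner sum. This leaves $(d-k+1)+(n-1-d)=r$ unknown blocks, attached to distinct points, and Lemma 1 determines them. Over all groups and digits, each helper sends $B/(d-k+1)$ bits. ∎

If optimal repair is not required, a single component suffices, and it has fewer than $2n$ symbols per node.

### C. More than $k$ errors

Now let $\tau=k<n/2$. The exchange leaves (4) unverified. For $\mu<r$ consider the vector
$$x^{(\mu)}=(\rho_{1,\mu},\dots,\rho_{n,\mu}),$$
of which each node holds one coordinate. If the exchange accepts, then $x^{(\mu)}\in D$ by (2). By (1) and (3), equation (4) then holds if and only if $x^{(\mu)}\in P$ for all $\mu<r$. We show that, inside $D$, membership in $P$ is detected by a sum of local terms.

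Let the points be integers $a_1<\dots<a_n$, and take
$$g(X)=\prod_{j=2k}^{n-1}(X-b_j),\qquad b_j\in\mathbb Z,\quad a_j<b_j<a_{j+1}. \tag{5}$$
Let $P_{\mathbb R}\subseteq D_{\mathbb R}\subseteq\mathbb R^n$ be defined by the same equations as $P$ and $D$. Put
$$w_i=g(a_i)\prod_{j\ne i}(a_i-a_j),\qquad Q(\xi)=\sum_i w_i\xi_i^2 .$$

*Lemma 2:* For $\xi\in D_{\mathbb R}$ we have $Q(\xi)\ge0$, with equality if and only if $\xi\in P_{\mathbb R}$.

*Proof:* The product in $w_i$ has sign $(-1)^{n-i}$. The sign of $g(a_i)$ is $(-1)^{n-i}$ for $i\ge2k$ and $(-1)^{n}$ for $i\le2k$. So $w_i<0$ for the $k$ odd indices below $2k$, and $w_i>0$ otherwise.

By Lagrange interpolation, $P_{\mathbb R}$ consists of the vectors
$$\xi'_i=\frac{f(a_i)}{\prod_{j\ne i}(a_i-a_j)},\qquad \deg f<k.$$
For such $\xi'$ and any $\xi\in D_{\mathbb R}$,
$$\sum_i w_i\xi_i\xi'_i=\sum_i g(a_i)f(a_i)\xi_i=0 .$$
In particular $Q$ vanishes on $P_{\mathbb R}$.

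Suppose that $\xi\in D_{\mathbb R}\setminus P_{\mathbb R}$ and $Q(\xi)\le0$. Then $Q\le0$ on the $(k+1)$-dimensional space $P_{\mathbb R}+\mathbb R\xi$. This space contains a nonzero vector that vanishes on the $k$ coordinates of negative weight. On that vector $Q$ is positive, a contradiction. ∎

The next lemma carries this over to $\mathbb F_q$. Its constants depend on the points and on $g$, but not on $q$.

*Lemma 3:* Let $q$ be a sufficiently large prime, and let node $i$ hold coordinate $i$ of $x\in\mathbb F_q^n$. After $O(1)$ bits of traffic, node $i$ can compute a rational number $\xi_i=O(q)$ with bounded denominator, such that the following holds. If $x\in D$, then $Q(\xi)\ge 0$, with equality if and only if $x\in P$.

*Proof:* Let $H$ be the $r\times n$ integer matrix whose rows are the evaluations of $X^\ell$ $(\ell<r-k)$, followed by those of $gX^\ell$ $(\ell<k)$. It defines $P$, and its last $k$ rows define $D$, both modulo $q$ and over $\mathbb R$. Fix an integer $\Lambda$ at least twice the largest $\ell_1$-norm of a row of $H$.

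Represent $x_i$ in $\{0,\dots,q-1\}$. Node $i$ sends $c_i=\lfloor\Lambda x_i/q\rfloor$ to all other nodes. Each node rounds $Hc/\Lambda$ to a nearest integer vector $s$, using a fixed rule for ties. Since
$$\|Hx/q-Hc/\Lambda\|_\infty<1/2,$$
every coordinate of $Hx/q$ that is an integer equals the corresponding coordinate of $s$.

Let $\eta\in\mathbb Q^n$ be the unique solution of $H\eta=s$ with $\eta_1=\dots=\eta_k=0$. It ranges over a finite set that does not depend on $q$. Set $\xi_i=x_i-q\eta_i$, so that $H\xi=Hx-qs$.

If $x\in D$, the last $k$ coordinates of $Hx/q$ are integers, and so $\xi\in D_{\mathbb R}$. In the same way, $x\in P$ gives $\xi\in P_{\mathbb R}$. Conversely, $H\xi=0$ gives $Hx\equiv0\pmod q$, that is, $x\in P$. Now apply Lemma 2. ∎

*Proof of Theorem 2:* Use the full code with $\tau=k$, the points $a_{i,u}=(\sigma+1)i+u$, and $g$ as in (5) with $b_j=(\sigma+1)(j+1)$. The inequalities in (5) hold in every component. For large $q$ these integers are distinct modulo $q$. The code is MDS and has optimal repair, exactly as in Theorem 1.

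Run the exchange in all components of all $N$ uses of the code, which costs $\lambda(k)B$ bits. Then apply Lemma 3 to each of the $O(N)$ vectors $x^{(\mu)}$, $\mu<r$. Node $i$ adds up its terms $w_i\xi_i^2$ over all these vectors and sends the total to the verifier. After clearing a fixed denominator, this total is an integer of size $O(Nq^2)$. The verifier accepts if the $n$ totals add up to zero. The additional traffic is $O(N+\log q)$.

If (2) or (3) fails anywhere, some node rejects. Otherwise the verifier's sum is a sum of nonnegative numbers $Q(\xi)$. It vanishes if and only if every $x^{(\mu)}$ lies in its code $P$, which is to say that (4) holds everywhere. ∎

*Proof of Corollary 1:* Order the evaluation points and double them. This does not change the code, and it makes room for the integers $b_j$ in (5). After each node rescales its symbols by a nonzero constant, the Reed–Solomon code becomes $P$.

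Group the $N$ uses of $P$ into batches of $\alpha=2r$. Any leftover uses are sent to the verifier, at a cost of $O(\log q)$ bits. In one batch, name the symbols of node $i$ as $(\tilde\rho_i,z_i)\in\mathbb F_q^n\times\mathbb F_q^{r-k}$. We convert the batch into a word for the basic code with $\tau=k$.

There is an $n\times(r-k)$ matrix $E$ whose first $k$ rows vanish and whose columns lie in $D$ and have the unit vectors as tags. Indeed, the last $r$ columns of $H$ are independent modulo $q$. Let $(\hat z_j)_{j\le n}$ be the coordinatewise extension of $z_1,\dots,z_k$ to words of $P$, and put $m^0_{ij}=\langle E_i,\hat z_j\rangle$. Column $j$ of $m^0$ lies in $D$ and has tag $\hat z_j$.

Each row of $m^0$ lies in $P$, and the first $k$ rows vanish. So every node learns its row if each $j\le k$ sends $\langle E_i,z_j\rangle$ to each $i>k$. This takes $kr=(k/2)\alpha$ symbols. Node $i$ then sets
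$$\rho_{i,\mu}=\tilde\rho_{i,\mu}+\sum_j a_j^\mu m^0_{ij}.$$

Equation (4) says that all the $z$-columns of the batch lie in $P$. When it holds we have $\hat z=z$, and by (1) the equations (2) and (3) say that all the $\tilde\rho$-columns lie in $P$. So the batch is correct if and only if $(\rho,z)$ is a codeword of the basic code. Apply the test from the proof of Theorem 2. ∎

### D. Locating the errors

Once some nodes are known to be corrupted, their data must be left out without increasing the traffic. The exchange permits this, because some of its symbols can be sent in the opposite direction.

*Proof of Theorem 3:* Put $\tau=\min\{t,k\}$, and let $c$ be the original codeword. Suppose that all parties know a set $S$ of corrupted nodes. We first give a test that accepts if and only if $y$ agrees with $c$ outside $S$. For $S=\emptyset$ use the test above. Otherwise one node of $S$, the *hub*, acts for all of $S$, and the contents of $S$ are discarded. In each component the parties proceed as follows.

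1) Each $i\notin S$ sends $m_{ij}$ to $j$ for every $j\notin S$ other than $i$, and to the hub for every $j\in S$.

2) Each $j\notin S$ completes column $j$ to a word of $D$ with tag $z_j$. There is at most one completion, since by (1) two of them differ by a word of $P$ of weight at most $|S|\le r$. Node $j$ sends the $|S|$ completed entries to the hub.

3) The words of $D$ supported on $S$ form a space of dimension $e=\max\{|S|-\tau,0\}$. The map $\theta$ is injective on this space, so some $e$ coordinates of $\theta$ already are. A fixed set of $k$ nodes outside $S$ send these $e$ coordinates of their tags to the hub. The hub extends them by (4) to the same coordinates of the tags of $S$.

4) For each $j\in S$, the hub completes column $j$ to a word of $D$ with these $e$ tag coordinates. Again there is at most one completion.

A party that finds no completion rejects, and sends zeros where necessary. Steps 1 and 2 use $n(n-1)-|S|(|S|-1)$ symbols, and step 3 uses $ke$. If $e>0$ then $\tau=k<|S|$, so $ke\le|S|(|S|-1)$. The total is therefore at most $n(n-1)$.

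If nobody rejects, the hub holds the rows and columns of $S$ in a completed matrix. With the tags of these columns, this defines a word $y'$ that equals $y$ outside $S$ and satisfies (2) and (3). When $t>k$, the parties also run the quadratic check of Theorem 2 on $y'$, with the hub acting for $S$.

If $y=c$ outside $S$, all completions are the true ones, so $y'=c$ and everybody accepts. Conversely, suppose that everybody accepts. Then $y'$ passes the $t$-test and differs from $c$ only at corrupted nodes. Hence $y'=c$, and $y=c$ outside $S$.

Now split the $N$ uses of the code into $L=\lfloor\sqrt N\rfloor$ blocks of nearly equal size. Start with $S=\emptyset$ and test the blocks in turn. When a block is rejected, all nodes send it to the verifier. The verifier decodes it, which is possible as $2t\le r$, and adds the nodes in error to $S$. After each block the verdict and the set $S$ are repeated on every link, so that message lengths obey the rule of Section II.

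Only corrupted nodes enter $S$, and a corrupted node enters at the latest in the first block in which it is wrong. So the final $S$ is the set of corrupted nodes. Each rejection enlarges $S$, so at most $t$ blocks are downloaded. The traffic is at most
$$\lambda(\tau)B+O\big(B/L+N+L\log(Nq)\big)=(\lambda(\tau)+o(1))B .\qquad∎$$

## IV. LOWER BOUNDS

### A. Arbitrary protocols

Fix a $t$-test and put $\tau=\min\{t,k\}$. Run the test on a uniformly random codeword, and let $X_e$ be the transcript of link $e$. For a set $A$ of storage nodes, let $X(A)$ be the family of transcripts of all links touching $A$, including links to the verifier. We use three averages:

- $\beta$ is the average of $H(X_e)$ over the $\binom n2$ links between storage nodes;
- $\gamma$ is the average of $H(X_e)$ over the $n$ links to the verifier;
- $h_s$ is the average of $H(X(A))$ over sets $A$ of size $s$.

Transcripts are prefix-free, so the average traffic is at least $\binom n2\beta+n\gamma$.

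*Lemma 4:* If $|S|\le t$, the transcripts of the links with exactly one end in $S$ determine the contents of $S$ and all of $X(S)$.

*Proof:* Let two codewords $c$ and $c'$ produce the same transcripts on these links. Run the protocol on the word that equals $c'$ on $S$ and $c$ elsewhere. By induction over the slots, the nodes of $S$ behave as on $c'$ and all other parties behave as on $c$. So everybody accepts. The word differs from $c$ in at most $t$ nodes, and therefore equals $c$. Thus $c$ and $c'$ agree on $S$, and they produce the same transcripts inside $S$. ∎

Applying Lemma 4 to single nodes and to sets of size $\tau$ gives
$$h_k\ge kB,\qquad h_\tau\le\tau(n-\tau)\beta+\tau\gamma. \tag{6}$$
If $\tau$ divides $k$, one can finish by splitting $k$ nodes into groups of size $\tau$. In general the last, incomplete group makes that bound too weak. The next lemma shows that each further node receives its full share of the saving of a group.

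*Lemma 5:* For $\tau\le s\le k$,
$$h_s-h_{s-1}\le\Big(n-s-\frac{\tau-1}{2}\Big)\beta+\gamma .$$

*Proof:* Choose distinct storage nodes $v_{2-s},\dots,v_0,v_1,\dots,v_\tau$. This is possible because $s-1+\tau\le k-1+t<n$. For $1\le j\le\tau$ let
$$W_j=\{v_{j-s+1},\dots,v_j\},\qquad O_j=W_j\setminus\{v_j\}.$$
Let $F_j$ be the set of links from $v_j$ to parties outside $W_j$. It consists of $n-s$ links to storage nodes and one link to the verifier. The links touching $W_j$ are the disjoint union of $F_j$ and the links touching $O_j$. Also $O_{j+1}\subseteq W_j$.

We construct an auxiliary random process. Start with $Z_0$ distributed as $X(O_1)$. At step $j$, keep the values of $Z_{j-1}$ on the links touching $O_j$ and discard the others. Then draw values $Y_j$ on $F_j$, with fresh randomness, from the true conditional distribution of $(X_e)_{e\in F_j}$ given that $X(O_j)$ equals the kept values. Let $Z_j$ consist of the kept values and $Y_j$.

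By induction $Z_j$ is distributed as $X(W_j)$. The chain rule gives
$$H(Y_1,\dots,Y_\tau\mid Z_0)=\sum_{j=1}^{\tau}\big(H(X(W_j))-H(X(O_j))\big). \tag{7}$$

Let $S=\{v_1,\dots,v_\tau\}$. Since $\tau\le s$, we have $v_i\in O_j$ whenever $1\le i<j\le\tau$. So every value drawn during the process survives into $Z_\tau$. Moreover, a link $\{v_i,v_j\}$ inside $S$, with $i<j$, is drawn exactly once, at step $i$.

Now $S\subseteq W_\tau$, and $Z_\tau$ has the true distribution. By Lemma 4, its values inside $S$ are a function of its values on the links leaving $S$. Each of the latter is either a coordinate of $Z_0$ or a drawn value on a link that is not inside $S$. Therefore, given $Z_0$, the drawn values on links not inside $S$ determine all of $Y_1,\dots,Y_\tau$.

There are $\tau(n-s)-\binom\tau2$ such values on links between storage nodes, and $\tau$ on links to the verifier. The value on a link $e$ has entropy $H(X_e)$, and (7) is at most the sum of these entropies. Averaging over all relabelings of the storage nodes gives
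$$\tau(h_s-h_{s-1})\le\Big(\tau(n-s)-\binom\tau2\Big)\beta+\tau\gamma .\qquad∎$$

*Proof of Theorem 4a):* Sum Lemma 5 over $s=\tau+1,\dots,k$ and use (6). This gives
$$kB\le\Big(\tau(n-\tau)+(k-\tau)\big(n-\tfrac k2-\tau\big)\Big)\beta+k\gamma=\frac{k(2n-k-\tau)}{2}\,\beta+k\gamma .$$
Since $k+\tau\le n$, we have $\lambda(\tau)\le n$. Hence
$$\binom n2\beta+n\gamma\ \ge\ \lambda(\tau)\Big(\frac{2n-k-\tau}{2}\,\beta+\gamma\Big)\ \ge\ \lambda(\tau)B .\qquad∎$$

Because this is a bound on average traffic, it also applies to randomized tests that are correct for every outcome of their coins.

### B. Linear protocols

*Proof of Theorem 4b):* Let each node store $\alpha$ field symbols. The *view* of a party consists of its content and all symbols that it sends or receives. Let $U_i$ be the vector space of views of party $i$ that arise from codewords, where $i=0$ denotes the verifier. Let $\bar u$ be the average of $\dim U_i$ over the storage nodes.

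Each transmitted symbol defines a linear functional on $\bigoplus_i U_i$, namely the sender's record of the symbol minus the receiver's record. A tuple of views annihilated by all these functionals is an actual execution, by induction over the slots. Every party accepts in this execution, because its view also arises from a codeword.

Choose a subset of these functionals that is a basis of their span. Let $\beta$ and $\gamma$ now denote the average numbers of basis elements on a link between storage nodes and on a link to the verifier. The protocol sends at least $\binom n2\beta+n\gamma$ symbols.

Let $|S|=t$. Consider a tuple of views that is zero outside $S$ and is annihilated by the basis elements on links touching $S$. The remaining basis elements annihilate it too, so it is an accepting execution on a word supported on $S$. That word must be zero, and then all the views are zero. Hence at least $\sum_{i\in S}\dim U_i$ basis elements lie on links touching $S$. Averaging over $S$ and dividing by $t$ gives
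$$\frac{2n-t-1}{2}\,\beta+\gamma\ge\bar u. \tag{8}$$

Next let $|T|=k$. The basis elements on links inside $T$ are independent functionals on $\bigoplus_{i\in T}U_i$. They vanish on the image of the code in this space, which has dimension $k\alpha$. So there are at most $\sum_{i\in T}\dim U_i-k\alpha$ of them. Averaging over $T$ and dividing by $k$ gives
$$\frac{k-1}{2}\,\beta\le\bar u-\alpha. \tag{9}$$

Together, (8) and (9) give $\frac{2n-k-t}{2}\beta+\gamma\ge\alpha$. Since $\lambda(t)\le n$, we conclude that $\binom n2\beta+n\gamma\ge\lambda(t)\alpha$. ∎

Our codes depend on $\min\{t,k\}$, and we do not know whether one code can be optimal for all $t$ at once. We also do not know whether the term $k/2$ in Corollary 1 can be removed, or whether Theorem 2 holds for linear codes in fixed characteristic.
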